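# Additive capacity guarantees and nearly matching lower bounds for the Continuous Energy-Constrained Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much extra capacity makes the continuous energy-constrained scheduling problem with affine efficiency functions tractable. Let $B$ be the capacity, $\beta$ the largest minimum requirement, $\gamma$ the largest maximum requirement, $\Delta$ the ratio of the longest time window to the shortest possible duration, and $N$ the input size. Put $G=\min\{\gamma,\sqrt{B\beta\log 2\Delta}\}$. For every feasible instance, a deterministic polynomial-time algorithm finds a non-preemptive schedule that uses capacity $B+O(G\log^3N)$ and meets all other constraints exactly. If the efficiency functions have nonnegative intercepts, its resource consumption is at most the optimum for capacity $B$. Under the Exponential Time Hypothesis, the extra capacity is best possible in the worst case up to a polylogarithmic factor. Unless P = NP, the exponents of $\gamma$ and $B$ cannot be lowered. We also show that the relaxation obtained by convexifying each task has a worst-case capacity gap between $\Omega(G)$ and $O(G\log^3N)$.

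*Keywords:* continuous scheduling, cumulative resource, resource augmentation, integrality gap, discrepancy, hardness of approximation

## 1. Introduction

A furnace or a battery charger can draw more or less power while it runs, but it may have to stay above a minimum level until its work is done. The continuous energy-constrained scheduling problem (CECSP) models tasks of this kind that share one supply.

An instance consists of a capacity $B$ and tasks $\mathcal A=\{1,\dots,n\}$. Task $i$ has a window $[r_i,d_i]$, an energy requirement $W_i>0$, bounds $0\le b_i^{min}\le b_i^{max}\le B$, and an efficiency function
$$f_i(b)=a_ib+c_i\quad\text{on }[b_i^{min},b_i^{max}],\qquad a_i>0,\quad f_i(b_i^{min})\ge0 .$$
All data are rational. This is the model of Nattaf, Horváth, Kis, Artigues and Lopez [13], except that we exclude efficiency functions that jump at $b=b_i^{min}=0$. On the horizon $\mathcal T=[\min_i r_i,\max_i d_i]$, we look for times $st_i,et_i$ and functions $b_i$ such that

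$$r_i\le st_i<et_i\le d_i \tag{1}$$
$$b_i^{min}\le b_i(t)\le b_i^{max}\ \text{ on }[st_i,et_i),\qquad b_i(t)=0\ \text{ elsewhere} \tag{2}$$
$$\int_{st_i}^{et_i}f_i(b_i(t))\,dt=W_i \tag{3}$$
$$\sum_{i\in\mathcal A} b_i(t)\le B\qquad\forall t\in\mathcal T. \tag{4}$$

The objective is the consumption $\sum_i\int b_i$, and OPT denotes its minimum. A *schedule of capacity $B'$* satisfies (1)–(4) with $B'$ in place of $B$.

Deciding feasibility is NP-complete [11], so a polynomial-time guarantee has to relax something. We relax only the capacity.

**Example 1.** Let $B=10$ and $f_i(b)=b$. Three tasks have window $[0,7]$, energy $20$ and bounds $[1,10]$. A fourth has window $[3,4]$, energy $10$ and bounds $[0,10]$. The fourth task fills $[3,4]$, and only one other task fits on each side of it, so the instance is infeasible. With capacity $11$, two tasks run on $[0,2)$ and $[5,7)$, and the third runs on $[2,5)$ at the successive rates $9.5$, $1$, $9.5$. The extra capacity is a minimum requirement, not a maximum one.

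To measure how far this effect goes, let $p_i=W_i/f_i(b_i^{max})$ and $p_{\min}=\min_ip_i$, and define
$$\beta=\max_i b_i^{min},\quad \gamma=\max_i b_i^{max},\quad \Delta=\frac{\max_i(d_i-r_i)}{p_{\min}},\quad G=\min\Big\{\gamma,\sqrt{B\beta\log2\Delta}\Big\}.$$
Logarithms are in base 2, and $N$ is the encoding length of the instance.

We prove that extra capacity $O(G\log^3N)$ suffices to schedule any feasible instance in polynomial time. When all $c_i\ge0$, as in the benchmarks of [13], the consumption is at most OPT. In particular, capacity $(1+\varepsilon)B$ is enough once $\beta/B$ is below a small constant times $\varepsilon^2/(\log^6N\log2\Delta)$, even if every task can take the whole resource. We also prove that the square root cannot be improved unless P = NP.

Earlier work on the CECSP concerns exact methods and heuristics. Propagation rules and mixed-integer programs are given in [11, 12]. In [13], the event-based model is strengthened and the on/off polytope of a single activity is described completely. This raises the question of how much single-activity convexification can achieve once the activities share the resource. We answer it for the convex hull of the executions of a task in continuous time. Brouwer, van den Akker and Hoogeveen [4] develop a local search, and show that feasibility is a flow problem when $\beta=0$ and $f_i(b)=b$. We know of no published approximation guarantee for the general problem.

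More is known for rigid tasks, where $b_i^{min}=b_i^{max}$. For unit requirements, Chuzhoy et al. [5] approximate the minimum capacity within a factor $O(\sqrt{\log n/\log\log n})$, and Yaw [16] lowers the exponent to $1/3$. A common window then gives bin packing, where the additive bounds of Karmarkar and Karp [10] and of Hoberg and Rothvoss [7] have fewer logarithms than ours. For flexible tasks, independent randomized rounding [15] of a fractional solution loses $O(\sqrt{B\gamma\log N}+\gamma\log N)$. This bound exceeds $B$ when $\gamma$ is close to $B$, however small $\beta$ is.

Section 2 introduces the relaxation and solves it approximately. Section 3 rounds its solutions and proves the guarantee (Theorem 2). Section 4 contains the lower bounds (Theorem 3 and Corollary 1).

## 2. A relaxation by single-task convex hulls

Write $\ell_i=b_i^{min}$, $h_i=b_i^{max}-b_i^{min}$ and $g_i=f_i(\ell_i)$. If $G$ is irrational, the algorithms use a rational number between $G$ and $\min\{\gamma,2G\}$, which we still call $G$. We need the following properties:
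$$\beta\le G\le\gamma\le B,\qquad G<\gamma\ \Rightarrow\ B\beta\log2\Delta\le G^2,\qquad G<n\beta\ \Rightarrow\ \gamma\le nG. \tag{5}$$
For the last one, either $\gamma=G$, or $B\beta\le G^2<Gn\beta$.

Averaging every $b_i$ between consecutive start and end times preserves feasibility and consumption [12]. Once the order of these $2n$ events is fixed, the CECSP is therefore a linear program in the event times $t_e$ and the amounts $b_{ie}$ consumed between events. Hence OPT is attained by step functions and has encoding length polynomial in $N$.

### 2.1. Executions and plans

An *execution* of task $i$ is an interval together with a step function satisfying (1)–(3). We also need a looser notion, whose interval can be enlarged freely.

A *plan* of task $i$ is a triple $(I,\lambda,u)$, where $I\subseteq[r_i,d_i]$ is a half-open interval, $0\le\lambda\le|I|$, and $u$ is a step function with values in $[0,h_i]$ that vanishes outside $I$. Its *work* $w=\int u$ must satisfy
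$$g_i\lambda+a_iw=W_i .$$
This implies $|I|\ge p_i$. The *load* of the plan is the sum of its *base load* $\ell_i\mathbf 1_I$ and its *excess load* $u$. Its *cost* is
$$\ell_i\lambda+w=(W_i-c_i\lambda)/a_i .$$
Executions are the plans with $\lambda=|I|$, and their cost is their consumption.

To *mix* plans of a task is to take a convex combination of their pairs $(\lambda,u)$, with $I=[r_i,d_i)$. The result is again a plan.

**Lemma 1.** *From a plan one can compute an execution whose load is pointwise no larger. If $c_i\ge0$, its consumption is at most the cost of the plan.*

*Proof.* The rate $\ell_i+\theta u$ on $I$ delivers the energy $g_i|I|+\theta a_iw$, which is at least $W_i$ for $\theta=1$. If $g_i|I|\le W_i$, choose $\theta\in[0,1]$ giving exactly $W_i$. Otherwise, run at rate $\ell_i$ on a subinterval of length $W_i/g_i$. In both cases the duration $\lambda'$ is at least $\lambda$, and the consumption is $(W_i-c_i\lambda')/a_i$. □

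**Lemma 2.** *For a feasible instance, a schedule of capacity $B+n\beta$ can be computed in polynomial time. Its consumption is at most $\mathrm{OPT}+n\beta|\mathcal T|$, and at most $\mathrm{OPT}$ if all $c_i\ge0$.*

*Proof.* Take one plan per task with $I=[r_i,d_i)$ and with $u$ constant between consecutive window endpoints. Minimizing the total cost, subject to a total excess load of at most $B$, is a linear program. Averaging the excess loads of an optimal schedule gives a feasible point of cost OPT. The base loads add up to at most $n\beta$, and Lemma 1 concludes. □

A *fractional schedule* $x$ is a finite family of plans $o$ with weights $x_o>0$ that sum to 1 for each task. Its cost and loads are the weighted sums of those of its plans. We write $I_o,u_o,w_o$ for the data of plan $o$, and $\ell_o,h_o$ for those of its task. The relaxation is
$$\min\{\mathrm{cost}(x):\ x\text{ a fractional schedule of executions with load at most }B\}. \tag{REL}$$

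### 2.2. Solving the relaxation

There is one capacity constraint per instant. We handle these constraints by multiplicative weights [14] on an exponentially fine grid, which is never listed.

**Lemma 3.** *Consider a feasible instance with $G<n\beta$, and split $\mathcal T$ into $2^q$ equal cells, $q\ge1$. In time polynomial in $N$ and $q$, one can compute a fractional schedule of at most $16n^4(n+1)q$ executions, with cost at most $\mathrm{OPT}$ and average load at most $B+G$ on each cell.*

*Proof.* Let $\rho=n\gamma$. It bounds every load, and $\rho\le n^2G$ by (5). Put $\varepsilon=1/(4n^2)$, $Q=16n^4q$ and $\pi_1\equiv1$. For $k=1,\dots,Q$, do the following.

- Compute a cheapest fractional schedule $x^k$ of executions with $\int\pi_k\,\mathrm{load}(x^k)\le B\int\pi_k$.
- On each cell, let $\psi_k$ be the average load of $x^k$, rounded down to a multiple of $G/2$. Set $\pi_{k+1}=\pi_k(1+\varepsilon\psi_k/\rho)$.

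An optimal schedule is a candidate in the first step, so $\mathrm{cost}(x^k)\le\mathrm{OPT}$.

To compute $x^k$, note that a rate may be averaged on the intersection of its interval with each step of $\pi_k$. Once the steps containing its start and its end are fixed, an averaged execution ranges over a polytope, whose variables are these two times and the amounts consumed in each step. Cost and weighted load are linear in these variables. Balas's formulation of the convex hull of a union of polytopes [1] thus gives a linear program for $x^k$. Reoptimizing the weights of the executions found, we obtain a basic solution with at most $n+1$ executions.

Consequently $\pi_{k+1}$ has at most $4(n+1)$ more breakpoints than $\pi_k$, all at cell boundaries. Its values have polynomial size because $\psi_k$ is rounded. Every round therefore takes polynomial time.

We have $\int\pi_{k+1}\le(1+\varepsilon B/\rho)\int\pi_k$, so $\pi_{Q+1}\le2^q e^{\varepsilon BQ/\rho}$ on each cell. Also $\ln(1+\varepsilon s)\ge\varepsilon(1-\varepsilon)s$ for $s\in[0,1]$. The mean $\bar\psi$ of the $\psi_k$ thus satisfies $(1-\varepsilon)\bar\psi\le B+\rho q/(\varepsilon Q)$, whence
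$$\bar\psi\le B+\varepsilon\rho+\frac{\rho q}{\varepsilon Q}\le B+\frac G2 .$$
The mean of $x^1,\dots,x^Q$ has the required properties. □

## 3. Rounding results and capacity guarantee

**Theorem 1.** *Let $x$ be a fractional schedule with at most $M$ plans. Suppose its excess load $\varphi$ satisfies $\int_J\varphi\le4B|J|$ for every interval $J$ of length at least $p_{\min}$. Then one can compute in polynomial time one plan per task, of total cost at most $\mathrm{cost}(x)$, whose total load is everywhere at most*
$$\mathrm{load}(x)+O(G\log^32M).$$

If $G\ge n\beta$, it suffices to mix all the plans of each task. We assume $G<n\beta$ in the proof, which occupies Sections 3.1–3.3. Put
$$L=\lceil\log M\rceil+2,\qquad\kappa=4L^2/G .$$

Call a task *slow* if $h_i\le G$ and *fast* otherwise. A discrepancy argument is enough to round the slow tasks. For a fast task, a single rounding decision can change the load by about $B$. We therefore first make the intervals of fast tasks long relative to their work, which adds only base load. After rounding, a flow uses this room to remove the large errors.

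### 3.1. Stretching the fast tasks

**Lemma 4.** *One can modify $x$ so that every fast task either has a single plan, or satisfies $|I_o|\ge\kappa w_o$ for all its plans. The cost and $\varphi$ are unchanged, the number of plans does not grow, and the base load grows by at most $64L^2G$.*

*Proof.* Consider a fast task $i$, and let $w^*=(d_i-r_i)/\kappa$. If its mean work is at least $w^*$, mix all its plans according to their weights.

Suppose its mean work is below $w^*$. If some plans have work above $w^*$, mix all their weight with a fraction $\theta$ of the weight of each other plan. The work of this mixture is above $w^*$ for $\theta=0$ and below $w^*$ for $\theta=1$, so we can make it equal to $w^*$. All plans now have $\kappa w_o\le d_i-r_i$. Enlarge each interval shorter than $\kappa w_o$ to length $\kappa w_o$, inside the window.

Every plan that was created or enlarged satisfies $|I_o|\le\kappa w_o$. Fix a time $t$ and a number $s\ge p_{\min}$, and consider such plans with $t\in I_o$ and $s\le|I_o|<2s$. Their intervals lie in $[t-2s,t+2s]$, so $\sum x_ow_o\le16Bs$. Each has $w_o\ge s/\kappa$, so their total weight is at most $16\kappa B$.

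All lengths lie in $[p_{\min},\Delta p_{\min}]$, which is covered by at most $\log2\Delta$ ranges $[s,2s)$. A fast task exists only if $G<\gamma$. By (5), the base load at $t$ grows by at most
$$16\kappa B\beta\log2\Delta\le16\kappa G^2=64L^2G .\qquad\square$$

From now on, $x$ is the modified fractional schedule.

### 3.2. Selecting one plan per task

A *list* is a sequence of entries, each consisting of a plan $o$ and a coefficient $\mu\in[0,1]$. The next lemma is an iterated rounding argument in the style of Beck and Fiala [2] and Karmarkar and Karp [10]. It is a weighted form of Bohus's bound on the discrepancy of permutations [3].

**Lemma 5.** *Suppose each plan occurs in at most $k$ entries of a collection of lists. One can compute a $0/1$ vector $z$ selecting one plan per task, with $\mathrm{cost}(z)\le\mathrm{cost}(x)$, such that on every prefix of every list*
$$\Big|\sum\mu\,(z_o-x_o)\Big|\le4k(1+\log_{4/3}M).$$

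*Proof.* Let $F$ be the set of plans whose current weight is fractional. Restrict each list to $F$ and cut it into consecutive blocks of $4k$ entries, with a shorter remainder at the end. There are at most $|F|/4$ full blocks, and at most $|F|/2$ tasks have a plan in $F$.

Minimize the cost over nonnegative weights on $F$, keeping the total weight of each task and the weighted sum of each full block. A basic optimal solution has at most $3|F|/4$ positive entries. Every prefix consists of full blocks and fewer than $4k$ further entries from $F$, so its sum changes by at most $4k$. After at most $1+\log_{4/3}M$ such phases, $F$ is empty. □

The endpoints of the intervals $I_o$ delimit fewer than $2M$ elementary intervals. Build a balanced binary tree on them, with at most $L$ levels, and identify each node $V$ with the union of its leaves. Each $I_o$ is the disjoint union of at most $2L$ nodes, its *pieces*. For a piece $V$ of $o$, let $w_{oV}=\int_Vu_o$.

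We group plans into *classes*.

- The slow class contains the plans with $0<h_o\le G$. It has the parameter $H=G$.
- For integer powers of two $H$ and $\omega$, the fast class $(H,\omega)$ contains the plans with $H/2<h_o\le H$ and $\omega/2<w_o\le\omega$ that belong to fast tasks with several plans.

A plan in no class has $u_o=0$ or $x_o=1$, so it causes no error in the excess load. Form the following lists.

1. For each node $V$: the plans with piece $V$, with coefficients $\ell_o/\beta$.
2. For each class and each node $V$: the plans of the class with piece $V$, by nonincreasing $w_{oV}/h_o$, with coefficients $h_o/H$.
3. For each fast class: one entry for each of its plans $o$ and each piece $V$ of $o$, by nondecreasing right end of $V$, with coefficient $w_{oV}/\omega$.

Apply Lemma 5 with $k=6L$. Let $D=O(L^2)$ be the resulting bound, and put $E=LD=O(L^3)$. A time lies in at most $L$ nodes, so by the lists of type 1 the base load changes by at most $E\beta\le EG$.

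For a class $\mathcal C$, define
$$\varphi_{\mathcal C}=\sum_{o\in\mathcal C}x_ou_o,\qquad e_{\mathcal C}=\sum_{o\in\mathcal C}(z_o-x_o)u_o .$$
By *steps* we mean the intervals of the common subdivision on which all $u_o$ and $\mathbf 1_{I_o}$ are constant. The profiles $u_o$ may oscillate arbitrarily, but they can be rearranged so that the lists control them.

**Lemma 6.** *The profiles can be redefined on the same steps, preserving their bounds, all $w_{oV}$ and all $\varphi_{\mathcal C}$, so that*
$$|e_{\mathcal C}(t)|\le EH\quad\text{for every class and every time }t, \tag{6}$$
$$\Big|\int_Je_{\mathcal C}\Big|\le6E\omega\quad\text{for every fast class and every interval }J. \tag{7}$$

*Proof.* Among all such redefinitions, take one minimizing $\sum x_o\int u_o^2/h_o$, the sum being over the plans that belong to a class.

We claim that, for $t\in V$, the ratio $u_o(t)/h_o$ is nonincreasing along each list of type 2 of the node $V$. Let $o$ precede $o'$, and suppose that $u_o/h_o<u_{o'}/h_{o'}$ on a step of $V$. Since $w_{oV}/h_o\ge w_{o'V}/h_{o'}$, the opposite strict inequality holds on another step of $V$. Transfer a small amount of $x$-weighted work from $o'$ to $o$ on the first step, and the same amount back on the second. This respects all constraints and decreases the objective, a contradiction.

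The ratios lie in $[0,1]$. By summation by parts, each of the at most $L$ nodes containing $t$ contributes at most $DH$ in absolute value to $e_{\mathcal C}(t)$. This proves (6).

Now consider $\int_{-\infty}^te_{\mathcal C}$. The pieces ending by time $t$ form a prefix of the list of type 3, and contribute at most $D\omega$ in absolute value. For a node $V$ containing $t$, the numbers $\int_{V\cap(-\infty,t)}u_o/h_o$ are nonincreasing along the list of type 2 and lie in $[0,2\omega/H]$. Such a node contributes at most $DH\cdot2\omega/H$. Hence $|\int_{-\infty}^te_{\mathcal C}|\le3E\omega$, and (7) follows. □

This redefinition is needed only in the analysis.

### 3.3. Redistributing the work

Let $\varphi_f$ be the sum of $\varphi_{\mathcal C}$ over the fast classes.

**Lemma 7.** *The selected plans of the fast classes admit new profiles, with the same intervals, works and bounds, whose sum is everywhere at most $\varphi_f+(8E+1)G$.*

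*Proof.* As in Horn's model of preemptive scheduling [8], this is a transportation problem from plans to steps. By the max-flow min-cut theorem, it is enough to show that, for every union of steps $T$,
$$\sum_o\big(w_o-h_o|I_o\setminus T|\big)^+\le\int_T\varphi_f+(8E+1)G|T|, \tag{8}$$
where $o$ ranges over the selected plans of the fast classes.

Call $o$ *critical* if its term is positive. Since $|I_o|\ge\kappa w_o$ and $\kappa h_o\ge\kappa G\ge4$, a critical plan satisfies
$$|I_o\setminus T|<\frac{|I_o|}{\kappa h_o}\le\frac{|I_o|}4 . \tag{9}$$
Thus $w_o\le|I_o|/\kappa\le4|T|/(3\kappa)\le G|T|$.

The critical plans with $w_o\le G|T|/n$ contribute at most $G|T|$ to (8). The others have $w_o\in(G|T|/n,\,G|T|]$ and, by (5), $h_o\in(G,nG]$. They belong to at most $(\log n+2)^2\le L^2$ classes.

Fix one of these classes $\mathcal C$, and let $Z$ be the union of the intervals of its critical plans. A minimal subfamily with union $Z$ covers no point more than twice. So (9) gives
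$$|Z\setminus T|\le\frac{4|Z|}{\kappa H}\qquad\text{and}\qquad|Z\setminus T|\le\frac{|Z|}2 .$$
The second inequality yields $|Z|\le2|T|$. Each component of $Z$ has length at least $\kappa\omega/2$, so there are at most $2|Z|/(\kappa\omega)$ components. By (6) and (7),
$$\int_{T\cap Z}e_{\mathcal C}=\int_Ze_{\mathcal C}-\int_{Z\setminus T}e_{\mathcal C}\le\frac{12E|Z|}\kappa+\frac{4E|Z|}\kappa\le\frac{8EG|T|}{L^2}.$$

The term of a critical plan $o\in\mathcal C$ is at most $\int_{T\cap Z}u_o$. The class therefore contributes at most
$$\int_{T\cap Z}(\varphi_{\mathcal C}+e_{\mathcal C})\le\int_T\varphi_{\mathcal C}+\frac{8EG|T|}{L^2}.$$
Summing over the at most $L^2$ classes proves (8). □

*Proof of Theorem 1.* Use (6) for the slow class and Lemma 7 for the fast classes. The selected intervals and works then admit profiles of total excess load at most $\varphi+(9E+1)G$, and one maximum flow computation finds such profiles. The cost of a plan depends on its profile only through its work, so the total cost is at most $\mathrm{cost}(x)$. With the two increases of the base load, the load grows by at most $(64L^2+10E+1)G$. □

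### 3.4. The algorithm

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given a feasible instance, returns a schedule of capacity $B+\delta$, where*
$$\delta=O\Big(\min\big\{\gamma,\sqrt{B\beta\log2\Delta}\big\}\log^3N\Big).$$
*Its consumption is at most $\mathrm{OPT}$ if all $c_i\ge0$, and at most $\mathrm{OPT}+\delta|\mathcal T|$ in general.*

*Proof.* If $G\ge n\beta$, use Lemma 2. Otherwise, compute $x$ by Lemma 3, and let $M=16n^4(n+1)q$. The value $q$, polynomial in $N$, is fixed below. We take it large enough for the cells to have length at most $p_{\min}/2$. Since $B+G\le2B$, the hypothesis of Theorem 1 then holds.

Let $\delta$ be the least multiple of $\beta$ that is at least $(64L^2+10E+2)G$. Then $\delta=O(G\log^3N)$. If $\delta\ge n\beta$, use Lemma 2 again. Otherwise, Theorem 1 and Lemma 1 give executions whose total load is at most $\mathrm{load}(x)+\delta-G$. As $\int\mathrm{load}(x)=\mathrm{cost}(x)\le\mathrm{OPT}$, their consumption satisfies the claimed bound.

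The load of $x$ is constant on all but at most $2M$ cells, namely those containing an endpoint of an execution in their interior. Our executions can exceed $B+\delta$ only on these cells. The integral of the excess is at most
$$\zeta=2Mn\gamma|\mathcal T|\,2^{-q}.$$

Fix the order of their events, and take the linear program of Section 2 for this order. Replace its capacity rows by
$$\sum_ib_{ie}\le(B+\delta)(t_{e+1}-t_e)+s_e,\qquad s_e\ge0,$$
add the claimed consumption bound as a constraint, and minimize $\sum_es_e$. The optimal value is at most $\zeta$.

For every event order and every $\delta\in\{\beta,2\beta,\dots,n\beta\}$, this program has size polynomial in $N$, independently of $q$. There is thus a polynomial $P$ such that its optimal value is either $0$ or at least $2^{-P(N)}$. We choose $q$ so that $\zeta<2^{-P(N)}$, and the value is then $0$. The algorithm ends by minimizing the consumption for this event order with $s=0$, which does not require knowing OPT. □

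**Observation 1.** Lemmas 2 and 3 use the optimal schedule only as a feasible point of (REL); in Lemma 2, one first mixes the executions of each task. Omitting the consumption bounds, the same proof shows that a schedule of capacity $B+O(G\log^3N)$ exists whenever (REL) is feasible.

## 4. Lower bounds

We reduce from the following problem. Given positive integers $\alpha_1,\dots,\alpha_R$ of sum $\sigma=mA$, with $m\ge2$, decide whether they can be split into $m$ groups of sum $A$. It contains 3-Partition, so it is NP-complete even with $\sigma$ written in unary [6].

The construction nests $K$ copies of a gadget around a fully occupied interval, like the interval $[3,4]$ of Example 1. If no partition exists, each copy has to keep a task running in that interval.

### 4.1. A two-sided gadget

There are two sides, each with $S=R+m$ slots. Put
$$C_s=\sum_{k\ge s}\alpha_k\quad(1\le s\le R),\qquad C_{R+l}=(m-l+1)A\quad(1\le l\le m).$$
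Slot $s$ has size $C_s$ on the right and $(m-1)C_s$ on the left.

For $1\le k\le R$ and $1\le l\le m$, job $(k,l)$ may use slots $1,\dots,R+l$. Its *pattern* $y^*_{kl}$ puts the amount $\alpha_k$ in slots $1,\dots,k$ and $R+1,\dots,R+l$, and nothing elsewhere. The patterns of all jobs add up to $mC_s$ in slot $s$, which is the sum of its two sizes. Let $\varepsilon=1/(10R^2)$.

**Lemma 8.** *If a partition exists, the jobs can be assigned to sides so that their patterns fill every slot exactly. Conversely, suppose each job $(k,l)$ is assigned to a side and puts amounts $y_{kls}\in[0,\alpha_k]$ in slots $s\le R+l$ of that side. If no slot size is exceeded by more than $\varepsilon$, and*
$$\sum_{k,l}\Big(\alpha_k(k+l)-\sum_sy_{kls}\Big)^+\le\varepsilon, \tag{10}$$
*then a partition exists.*

*Proof.* Take differences of consecutive slots, within the first $R$ slots and within the last $m$. This shows that the patterns fill the right side exactly if and only if both of the following hold:

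- for each $k$, exactly one job $(k,l)$ is on the right;
- for each $l$, the numbers $\alpha_k$ of the jobs $(k,l)$ on the right add up to $A$.

These conditions describe a partition, and the left side is then filled exactly as well.

For the converse, set $\pi_s=s$ for $s\le R$ and $\pi_s=0$ otherwise. On the slots of the pattern of $(k,l)$, we have $\pi_s\le k$ and $y_{kls}\le y^*_{kls}$. On its other usable slots, we have $\pi_s\ge k+1$ and $y_{kls}\ge y^*_{kls}$. Hence
$$\frac12\sum_{k,l,s}|y_{kls}-y^*_{kls}|\le\sum_{k,l,s}\Big(\pi_s-k-\frac12\Big)(y_{kls}-y^*_{kls})\le2R^2\varepsilon+\Big(R+\frac12\Big)\varepsilon\le4R^2\varepsilon .$$
The second inequality uses $\sum_{k,l}(y_{kls}-y^*_{kls})\le2\varepsilon$ and (10).

So, on each side, the patterns exceed a slot size by at most $9R^2\varepsilon<1$. By integrality they do not exceed it at all. Their total equals the sum of the two sizes, so they fill every slot exactly. □

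### 4.2. Nesting the gadgets

**Theorem 3.** *Given a partition instance and an integer $K\ge1$, one can build in time polynomial in $\sigma$ and $K$ a CECSP instance with integer data, $f_i(b)=b$ and $\beta=1$, with these properties. The relaxation (REL) is feasible. If a partition exists, the instance is feasible. Otherwise, it has no schedule of capacity less than $B+K/2$. Moreover, either of the following can be ensured:*

*(a) $\gamma\le\sigma^{O(1)}K$, $\ B\le\sigma^{O(1)}K^2$ and $\Delta\le9$;*

*(b) for a given factorization $K=\nu\Lambda$ into positive integers, $B\le\sigma^{O(1)}\nu^2\Lambda$ and $\Delta\le|\mathcal T|\le2S\nu2^\Lambda$.*

*Proof.* **Construction.** Let $n_0=KRm$, and choose parameters as follows.

- In case (a): $U=2n_0/\varepsilon$, $\ \tau_j=(1+m\sigma S/\varepsilon)^j$ and $\Gamma=S\sum_{j=1}^K\tau_j$.
- In case (b): $U=8\nu Sn_0/\varepsilon$, $\ \tau_j=2^{\lfloor(j-1)/\nu\rfloor}$ and $\Gamma=0$.

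The time axis is symmetric about $0$. At its centre is the *wall* $[-\Gamma_0,\Gamma_0]$, with $\Gamma_0=\max\{\Gamma,1\}$. Going outwards, each side has a *corridor* of length $\Gamma$ and then *rings* $1,\dots,K$, ending at $\pm X$. Ring $j$ consists of $S$ slots of length $\tau_j$, numbered outwards.

For each level $j\le K$ and each job $(k,l)$, there is a *main task*, so there are $n_0$ main tasks. Its window reaches the outer end of slot $R+l$ of ring $j$ on both sides, and
$$b^{min}=1,\qquad b^{max}=U\alpha_k,\qquad W=U\alpha_k\big(\Gamma+(k+l)\tau_j\big).$$

We leave the main tasks a free capacity $F(t)$. It equals $UKm\sigma$ on the corridors, $n_0$ plus $U$ times the slot size on each slot, and $0$ elsewhere. The rest of the resource is taken by *blockers*. These are tasks with $b^{min}=0$ whose energy forces them to run at $b^{max}$ almost everywhere in their window.

In case (b), set $B=\max F$, and use a blocker of height $B-F$ on each step of $F$ in $[-X,X]$ where this height is positive. Since $p_{\min}\ge1$, the stated bounds follow.

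In case (a), we use long blockers. An upward jump of $F$ at time $t$ gives blockers on $[-2X,t]$, and a downward jump gives blockers on $[t,2X]$. Their heights add up to the size of the jump, and we use as few as possible subject to each height being at most $U$. Then $F$ plus the load of the blockers equals the sum of the upward jumps throughout $(-2X,2X)$, and we take this sum as $B$. Thus $B\le\sigma^{O(1)}KU$ and $\gamma\le\sigma U$, and there are $\sigma^{O(1)}K$ tasks. As $X=3\Gamma$ and $p_{\min}\ge\Gamma$, we have $\Delta\le9$.

**Feasibility.** Each main task has the following execution on either side. On the part of its window on that side of the wall, it uses the rate $U\alpha_k$ in the corridor and in its pattern slots of ring $j$, and the rate $1$ elsewhere. It stops once it has received $W$.

The corridors can hold all main tasks at full rate, and the term $n_0$ in $F$ covers all the rates equal to $1$. If a partition exists, the sides given by Lemma 8 therefore yield a feasible schedule. In every case, weight $1/m$ on the right execution and $1-1/m$ on the left one gives a feasible point of (REL).

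**Recovering a partition.** Take a schedule of capacity $B+\delta$ with $0\le\delta<K/2$. The main tasks use at most $F+\delta$ almost everywhere. None runs entirely inside the wall, where it would receive at most $2\Gamma_0\delta<U\Gamma_0\le W$.

A main task that meets the interior of the wall is thus running just inside one of its two ends. As its rate is at least $1$, there are at most $2\delta<K$ such tasks. Hence there is a level $j$ in which every task avoids the interior of the wall and stays on one side.

Let $y_{kls}$ be the energy that task $(k,l)$ of level $j$ receives in slot $s$ of ring $j$, divided by $U\tau_j$. Then $0\le y_{kls}\le\alpha_k$, and the slot sizes are exceeded by at most $(n_0+\delta)/U\le\varepsilon$. It remains to check (10).

In case (a), the task receives at most $U\alpha_k(\Gamma+S\sum_{j'<j}\tau_{j'})$ outside ring $j$. The left side of (10) is therefore at most $m\sigma S\sum_{j'<j}\tau_{j'}/\tau_j\le\varepsilon$.

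In case (b), the wall and the rings $j'<j$ form an interval of length at most $4\nu S\tau_j$. It contains the windows of all levels $j'<j$. The energy of level $j'$ is exactly $U\tau_{j'}$ times the sum of all slot sizes. So level $j$ receives at most $(n_0+\delta)\,4\nu S\tau_j\le\varepsilon U\tau_j$ in this interval, which gives (10).

By Lemma 8, a partition exists. □

**Corollary 1.** *Consider instances with $f_i(b)=b$ and $\beta=1$, and fix $0<\eta<1/2$.*

1. *Unless P = NP, no polynomial-time algorithm schedules all feasible instances with any one of the following extra capacities:*
   - *$\max\{\gamma,\sqrt B\}^{1-\eta}$, even when $\Delta\le9$;*
   - *$B^{1/2-\eta}$, even when the data are integers bounded by a polynomial in $n$;*
   - *$\sqrt B\,(\log2\Delta)^{1/2-\eta}\log^{O(1)}N$.*
2. *Under the Exponential Time Hypothesis [9], there is a constant $c$ such that no polynomial-time algorithm achieves the extra capacity $G/\log^cN$.*
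3. *There are instances with $G$ arbitrarily large for which (REL) is feasible and every schedule needs capacity $B+\Omega(G)$.*

*Proof.* For the first statement, let $K$ be a sufficiently large fixed power of $\sigma$. Use, respectively, case (a), case (b) with $\Lambda=1$, and case (b) with $\nu=1$. The extra capacity is then below $K/2$, so the algorithm would decide the partition problem.

For the second, reduce a 3-SAT formula with $v$ variables to a partition instance with $\sigma=v^{O(1)}$, and use case (a) with $K=2^{\lceil\sqrt v\rceil}$. Then $K\le N\le2^{o(v)}$ and $G\le v^{O(1)}K$. For a large enough constant $c$, we get $G/\log^cN<K/2$. The algorithm would decide 3-SAT in time $2^{o(v)}$.

For the third, use case (a) with $\alpha=(1,3)$ and $m=2$. No partition exists, and $G=\Theta(K)$. □

## 5. Conclusion and further research

For affine efficiency functions, we have determined the worst-case capacity gap of (REL) up to a factor $O(\log^3N)$. Under the Exponential Time Hypothesis, the same quantity $G$ gives, up to polylogarithmic factors, the extra capacity that polynomial-time algorithms need in the worst case. Inequalities linking several tasks may well help in practice. However, under this hypothesis, no relaxation solvable in polynomial time improves the worst-case gap of (REL) by more than such factors, since it would separate the instances of Theorem 3.

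The results are asymptotic, and on instances with a few dozen tasks Lemma 2 gives the better bound. Three questions remain open: the right power of $\log N$, whether the consumption can be kept at OPT when some $c_i$ are negative, and whether the guarantee extends to concave piecewise linear efficiency functions.
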